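# Strong Interference Coordination over Compound Channels and the Price of an Unknown State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mylonakis, Stavrou and Skoglund found the rates at which one can communicate over a compound channel while keeping the type of the interference within a state-dependent distance of a target. We determine what becomes of their result when the law of the whole interference sequence must be close to an i.i.d. target. Alphabets are finite, target probabilities are bounded away from zero, and the encoder randomizes only through a shared key of given asymptotic rate.

Without state information, we find the exact region for an arbitrary state set. Up to rescaling, it can be the independent set polytope of any hypergraph, and it is NP-hard to distinguish almost perfect from almost trivial precision.

We then determine how much the encoder must be told about the state. Take a smooth one-parameter family for which the task is feasible in each known state. Either $\kappa\log_2 n$ bits suffice for every $\kappa>0$, or there is a sharp threshold at $\frac1{2m}\log_2 n$ bits, for an explicit positive integer $m$ smaller than the number of inputs. In the second case, perfect coordination is possible exactly when the excess over the threshold tends to infinity, and an unbounded deficit rules out every nontrivial uniform precision. Every $m$ occurs.

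## I. Introduction

A transmitter usually disturbs devices that it does not address. Bandemer and El Gamal [1] measured this disturbance by mutual information. Blasco-Serrano, Thobaben and Skoglund [2] prescribed its type instead, following the empirical coordination of [3]. Mylonakis, Stavrou and Skoglund [4] treated a compound discrete memoryless channel (DMC) with finitely many states. In their *multiple* problem, each state $s$ has its own target type. In their *adaptive* problem, each state has its own tolerance $\Delta_s$. They reduced the second problem to the first and solved both by a concave maximization over a single input distribution.

Strong coordination controls the law of the entire interference sequence, and hence every statistic that the observer could compute. For a known channel and vanishing distance, it was studied by Cervia, Oechtering and Skoglund [5], who found that enough common randomness recovers the rates of [2]. It is closely related to stealth [6] and to channel resolvability [7], for which a strong converse is proved in [8]. For two-state compound channels, the authors of [9] studied the different goal of making the two output laws close to each other.

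Here we ask how far the results of [4] extend to strong coordination. The channel has input $X$, output $Y$ at the decoder and output $Z$ at the observer. Its state is fixed during the block and belongs to an arbitrary set. The decoder is told nothing about the state. The encoder is told which of $L$ classes contains it, as in the partition model of [10], and the designer chooses the classes. The case $L=1$ is the information structure of [4].

The results are as follows.

- **(R1)** For any state set, the number of classes needed for perfect strong coordination is a piercing number of the pre-images of [4], restricted by the rates and taken at precision $o(n^{-1/2})$ (Theorem 1).
- **(R2)** For $L=1$, we find the exact adaptive region (Theorem 2). A single input distribution no longer suffices, and it is NP-hard to distinguish precision near $0$ from precision near the maximum $2$ (Theorem 3).
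- **(R3)** For smooth one-parameter families of finite nonzero order $m$, the critical number of classes is $n^{1/(2m)}$ (Theorem 4). With a large enough key rate and $n^\kappa$ classes, the capacity is a step function of $\kappa>0$ that can jump only at $\frac12,\frac14,\frac16,\dots$ (Corollary 2).

A real parameter is described to statistical accuracy by $\frac12\log_2 n$ bits [11]. Result (R3) shows that coding can divide this cost by an integer, and gives a matching lower bound.

Several ideas are borrowed. Mixing subcodes that serve different sets of states goes back to Ahlswede and Wolfowitz [12], who studied non-vanishing decoding error. Derivative constraints are used to flatten antenna patterns [13]. The passage from fractional to ordinary piercing through nets follows Alon and Kleitman [14]. The two lemmas of Appendix E are uniform versions of standard arguments [7], [8], [15], [16].

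## II. Preliminaries

The alphabets $\mathbb X,\mathbb Y,\mathbb Z$ are finite, logarithms are natural, and $[N]=\{1,\dots,N\}$. We write $\mathbf P(\mathbb X)$ for the set of probability mass functions (PMFs) on $\mathbb X$ and $P_{\mathbf x}$ for the type of $\mathbf x$. As in [4], the variational distance is $\|p-p'\|=\sum_a|p(a)-p'(a)|\in[0,2]$.

The state set $\mathbb S$ is nonempty and may be infinite. In state $s$, the channel to the decoder is $W_s$, the channel to the observer is $V_s$, and the target is $Q_s\in\mathbf P(\mathbb Z)$. Throughout we assume
$$q\triangleq\inf_{s,z}Q_s(z)>0 .$$
For an input PMF $P$ and a channel $V$, we write $PV$ for the output PMF, $I(P,V)$ for the mutual information and $H(V|P)$ for the conditional output entropy.

**Definition 1 (Code).** An $(n,M,K,L)$-code consists of a labelling $\lambda:\mathbb S\to[L]$, an encoder $[L]\times[K]\times[M]\to\mathbb X^n$ and a decoder $[K]\times\mathbb Y^n\to[M]$. The key in $[K]$ and the message in $[M]$ are uniform and independent. In state $s$ the encoder uses the label $\lambda(s)$. We denote the resulting error probability by $e_s$ and the law of $Z^n$ by $\tilde p^s$, and put
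$$d_s\triangleq\|\tilde p^s-Q_s^n\| .$$

Fix a message rate $R\ge0$ and a key rate $R_0\ge0$. A sequence of codes *has rates $(R,R_0)$* if $\frac1n\log M_n\to R$ and $\frac1n\log K_n\to R_0$. Thus $R_0=0$ allows $o(n)$ key bits.

**Definition 2 (Achievability).** A profile $(\Delta_s)\in[0,2]^{\mathbb S}$ is achievable with $L_n$ labels if some sequence of $(n,M_n,K_n,L_n)$-codes with rates $(R,R_0)$ satisfies
$$\sup_s e_s\to0,\qquad \limsup_{n\to\infty}\ \sup_s\,(d_s-\Delta_s)\le0 .$$
*Precision $\Delta$* means the constant profile $\Delta_s=\Delta$. Precision $0$ is called perfect, and precision $2$ is trivial.

**Definition 3 (Admissible pre-image).** Put $J_s(P)=H(Q_s)-H(V_s|P)$. For $\gamma,\delta\ge0$, let $F_s(\gamma,\delta)$ be the set of $P\in\mathbf P(\mathbb X)$ with
$$\|PV_s-Q_s\|\le\delta,\qquad I(P,W_s)\ge R-\gamma,\qquad J_s(P)\le R+R_0+\gamma .$$
We abbreviate $F_s=F_s(0,0)$.

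The function $J_s$ is affine, and it equals $I(P,V_s)$ when $PV_s=Q_s$. Each set $F_s(\gamma,\delta)$ is compact and convex.

**Definition 4 (Piercing number).** Let $\tau(\gamma,\delta)$ be the least size of a subset of $\mathbf P(\mathbb X)$ that meets $F_s(\gamma,\delta)$ for every $s$. It is infinite if no finite subset does so.

**Remark 1.** If $R_0\ge\log|\mathbb Z|$, the constraint on $J_s$ is void. The condition of [4, Theorem 3] for empirical precision $\delta$ in all states then reads $\tau(0,\delta)=1$, with real PMFs in place of types.

## III. Multiple Strong Interference Coordination

We first ask for the same precision in all states. Strong coordination at blocklength $n$ turns out to be governed by the admissible pre-images at precision about $n^{-1/2}$.

**Theorem 1.** *Let $\mathbb S$ be arbitrary. The inequalities below are required for all large $n$.*

*(i) Precision $0$ is achievable with $L_n$ labels if and only if there are $\gamma_n\to0$ and $t_n\to0$ such that*
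$$\tau\big(\gamma_n,\,t_n/\sqrt n\big)\le L_n .$$

*(ii) Let $0<\Delta<2$. Precision $\Delta$ is achievable with $L_n$ labels if $\tau\big(\gamma_n,\Delta\sqrt{q/(2n)}\big)\le L_n$ for some $\gamma_n\to0$. Conversely, if it is achievable, then*
$$\tau\big(\gamma_n,\,b/\sqrt n\big)\le c\,L_n$$
*for some $\gamma_n\to0$. The constants $b,c>0$ depend only on $\Delta$ and the alphabet sizes.*

*Proof:* See Appendix A. ∎

## IV. Adaptive Strong Interference Coordination

In this section $L_n=1$, so neither terminal has state information, and the precision may depend on the state. The choice $Q_s=Q$ gives the strong version of the adaptive problem of [4].

**Definition 5 (Strong adaptive region).** The region $\mathcal D(R,R_0)$ is the set of profiles achievable with one label.

Let $G=\{P: I(P,W_s)\ge R\text{ for all }s\}$. This set is compact and convex.

**Theorem 2.** *For an arbitrary state set, $(\Delta_s)\in\mathcal D(R,R_0)$ if and only if there is a Borel probability measure $\mu$ on $G$ such that*
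$$\mu(F_s)\ge1-\Delta_s/2\qquad\text{for every }s\in\mathbb S .$$

*Proof:* See Appendix B. ∎

In [4], the tolerance is spent on moving each target slightly. Here a fixed displacement of an i.i.d. target costs the full distance $2$. The tolerance is instead spent on a fraction of the codewords that ignore some of the states. One consequence is a gap next to zero.

**Corollary 1.** *If $\mathcal D(R,R_0)$ contains a profile with $\Delta_s<2/|\mathbb X|$ for all $s$, then it contains the zero profile. For every $|\mathbb X|\ge2$, the constant $2/|\mathbb X|$ is best possible.*

*Proof:* By Theorem 2 and the union bound, any $|\mathbb X|$ or fewer of the sets $F_s\cap G$ intersect. By Helly's theorem (Fact 1 in Appendix D), all of them have a common point. Apply Theorem 2 to the point mass there.

For sharpness, take $\mathbb S=\mathbb X=[r]$, $Y=X$ and $Z=\mathbf 1\{X=s\}$. Let $Q(1)=a\in(0,1/r)$, $R=H(Q)$ and $R_0=0$. Then $F_s=\{P:P(s)=a\}\subseteq G$, and these sets have no common point. Let $\mu$ be uniform on the $r$ PMFs that equal $a$ in all coordinates but one. Then $\mu(F_s)=1-1/r$, so precision $2/r$ is achievable. ∎

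Beyond this gap the region can be complicated. Let $\mathcal H$ be a finite hypergraph with vertex set $\mathbb S$ and a nonempty set $E$ of nonempty edges. A set of vertices is *independent* if it contains no edge. Define a compound DMC as follows.

- The input is a pair $(e,v)$ with $v\in e\in E$.
- The decoder sees $Y=e$.
- The observer sees $Z=(e,B)$. In state $s$, the bit $B$ equals $1$ if $v=s$, and is a fair coin otherwise.
- The target is uniform on $E\times\{0,1\}$ in every state.

**Theorem 3.** *For this channel, let $R=\log|E|$ and $R_0\ge0$. Then $(\Delta_s)\in\mathcal D(R,R_0)$ if and only if*
$$(1-\Delta_s/2)_{s\in\mathbb S}\in\operatorname{conv}\{\mathbf 1_T: T\text{ is independent in }\mathcal H\}.$$
*For every fixed $\epsilon\in(0,1)$, it is NP-hard, given such a channel, to distinguish the case where precision $\epsilon$ is achievable with one label from the case where precision $2-\epsilon$ is not.*

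*Proof:* We have $PV_s=Q$ exactly when $e$ is uniform under $P$ and $P(v=s)=0$. In that case $I(P,W_s)=J_s(P)=\log|E|$, so these two conditions describe $F_s$.

For each $P$, the set $T=\{s:P\in F_s\}$ is independent. Indeed, if $T$ is nonempty, then every edge $e$ has a vertex $v$ with $P(e,v)>0$, and this vertex is outside $T$. Conversely, given an independent set $T$, choose $v(e)\in e\setminus T$ for each edge. The uniform PMF on the pairs $(e,v(e))$ lies in $G$ and in $F_s$ for all $s\in T$.

Subsets of independent sets are independent, so the convex hull is closed downwards in the nonnegative orthant. The first claim now follows from Theorem 2.

For the second claim, apply Fact 3 with $r\ge2/\epsilon$ colors and fraction $\epsilon/2$. The channel has size polynomial in that of $\mathcal H$. If every edge contains every color, the complement of each color class is independent. Averaging these $r$ sets gives precision $2/r\le\epsilon$. In the other case, every point of the hull has average coordinate below $\epsilon/2$, which excludes precision $2-\epsilon$. ∎

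## V. The Price of an Unknown Real Parameter

We now let $\mathbb S=[0,1]$. We call the family *smooth* if $W_s$ is continuous in $s$ and $V_s,Q_s$ are infinitely differentiable in $s$. Let $A(s)$ be the matrix with entries $V_s(z|x)-Q_s(z)$, so that $PA(s)=PV_s-Q_s$. Its $j$th derivative is $A^{(j)}(s)$.

**Definition 6 (Order).** For $m\ge1$, put
$$F_s^{(m)}=\{P\in F_s: PA^{(j)}(s)=0\text{ for }0\le j<m\}.$$
The order $m^*$ of the family at rates $(R,R_0)$ is the supremum of the integers $m\ge1$ such that $F_s^{(m)}\ne\emptyset$ for every $s$. We set $m^*=0$ if there is no such integer.

By Theorem 2 applied to a single state, $m^*\ge1$ says that the task is feasible in each known state.

**Theorem 4.** *Consider a smooth family.*

*(i) Suppose $1\le m^*<\infty$. Then $m^*\le|\mathbb X|-1$. Precision $0$ is achievable with $L_n$ labels if and only if*
$$L_n\,n^{-1/(2m^*)}\to\infty .$$
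*Some precision $\Delta<2$ is achievable with $L_n$ labels if and only if*
$$\liminf_{n\to\infty}L_n\,n^{-1/(2m^*)}>0 .$$

*(ii) If $m^*=0$, no precision $\Delta<2$ is achievable with any number of labels. If $m^*=\infty$, precision $0$ is achievable with $\lceil n^\kappa\rceil$ labels for every $\kappa>0$.*

*Proof:* See Appendix C. ∎

**Corollary 2.** *Consider a smooth family with $R_0\ge\log|\mathbb Z|$. Let $\kappa>0$ and $m=\lfloor1/(2\kappa)\rfloor+1$. Precision $0$ is achievable with $\lceil n^\kappa\rceil$ labels if and only if*
$$R\le C_m\triangleq\inf_{s\in[0,1]}\ \max\big\{I(P,W_s): PA^{(j)}(s)=0\text{ for }0\le j<m\big\},$$
*where $\max\emptyset=-\infty$.*

*Proof:* By Theorem 4, achievability is equivalent to $m^*>1/(2\kappa)$, that is, to $m^*\ge m$. The constraint on $J_s$ is void, so this means $R\le C_m$. ∎

In the next two examples the target is uniform, $R_0=\log|\mathbb Z|$ and $\sigma=(1+s)/3$.

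**Example 1 (Every order occurs).** Let $r\ge1$, $\mathbb X=\{0,\dots,r\}$, $Y=X$, $\mathbb Z=\{0,1\}$ and
$$V_s(1|x)=\tfrac12+\tfrac12(1-\sigma)^x(-\sigma)^{r-x}.$$
For every $P$, the function $(PV_s)(1)-\frac12$ is a polynomial in $\sigma$ of degree exactly $r$. Hence $m^*\le r$. For the binomial input $\mathrm{Bin}(r,\sigma_0)$, this polynomial is
$$\tfrac12\big(\sigma_0(1-\sigma)-(1-\sigma_0)\sigma\big)^r=\tfrac12(\sigma_0-\sigma)^r .$$
Therefore $m^*=r=|\mathbb X|-1$ at all rates up to the positive number $\min_{\sigma\in[1/3,2/3]}H(\mathrm{Bin}(r,\sigma))$. With three inputs, for instance, the threshold is $\frac14\log_2n$ bits.

**Example 2 (All the steps can be present).** The input is $(i,x)$ with $i\in[r]$ and $0\le x\le i$, and $Y=i$. The observer sees $(i',B)$, where $i'$ is uniform on $[r]$ and independent of the input. If $i'\ne i$, the bit $B$ is fair. If $i'=i$, it is generated as in Example 1 with $i$ in place of $r$.

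Whenever $P(i)>0$, the $(i,1)$ coordinate of $PA(s)$ is a polynomial of degree exactly $i$. The constraints defining $C_m$ therefore force $P(i)=0$ for $i<m$. Conversely, they hold when $i$ is uniform on $\{m,\dots,r\}$ and $x$ is conditionally $\mathrm{Bin}(i,\sigma)$. Thus $C_m=\log(r-m+1)$ for $m\le r$, and the capacity with $\lceil n^\kappa\rceil$ labels is
$$\log\Big(r-\Big\lfloor\frac1{2\kappa}\Big\rfloor\Big)\qquad\text{for }\kappa>\frac1{2r}.$$
For $0<\kappa\le1/(2r)$, precision $0$ is not achievable even at rate zero.

**Remark 2.** We do not compute the best precision when $L_n$ is a constant multiple of $n^{1/(2m^*)}$. Theorem 1 covers families with several parameters, but we give no closed form for their piercing numbers.

## Appendix A. Proof of Theorem 1

The proofs in Appendices A–C use Lemmas 1 and 2 of Appendix E.

**Achievability.** Take a set of at most $L_n$ PMFs that meets every $F_s(\gamma_n,\delta_n)$. Label each state $s$ by a member $P$ lying in $F_s(\gamma_n,\delta_n)$, and use the codebook $\mathcal C_P$ of Lemma 2. Then
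$$e_s\le\eta_n,\qquad d_s\le\eta_n+\delta_n\sqrt{2n/q}\qquad\text{for all }s .$$
Take $\delta_n=t_n/\sqrt n$ for (i) and $\delta_n=\Delta\sqrt{q/(2n)}$ for (ii).

**Converse of (i).** Let $\gamma_n,\eta_n,\mu_\ell$ be as in Lemma 1. Put
$$\epsilon_n=\tfrac12\sup_sd_s+\eta_n+\tfrac1n,\qquad \rho_n=\sqrt{8\log(1/\epsilon_n)} .$$
Then $\epsilon_n\to0$, and we take $n$ large. With $c_1=1+2^{|\mathbb Z|+1}$, inequality (5) gives
$$\mu_{\lambda(s)}\big(F_s(\gamma_n,\rho_n/\sqrt n)\big)\ge1-c_1\epsilon_n .$$

Consider at most $|\mathbb X|$ states with the same label. Let $\Omega$ be the event that the type of the transmitted codeword lies in $F_s(\gamma_n,\rho_n/\sqrt n)$ for each of them. Then $\Pr(\Omega^c)\le c_1|\mathbb X|\epsilon_n<1$. Let $\bar P$ be the expected type given $\Omega$. By convexity, $\bar P$ lies in each of these sets. We show that it meets the targets far more accurately than this.

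Fix one of these states $s$, and let $p'$ be the law of $Z^n$ given $\Omega$. With $c_2=2+2c_1|\mathbb X|$,
$$\|p'-Q_s^n\|\le d_s+2\Pr(\Omega^c)\le c_2\epsilon_n .$$
For a letter $z$, put $f(\mathbf z)=\sqrt n\,(P_{\mathbf z}(z)-Q_s(z))$. Under $Q_s^n$, it has mean $0$ and second moment at most $1$. Given any codeword allowed by $\Omega$, it has variance at most $1$ and mean at most $\rho_n$ in absolute value. Under $p'$, its mean is $\sqrt n(\bar PV_s-Q_s)(z)$ and its second moment is at most $1+\rho_n^2$. The Cauchy–Schwarz inequality gives
$$\sqrt n\,|(\bar PV_s-Q_s)(z)|\le\sum_{\mathbf z}|f|\,|p'-Q_s^n|\le\Big(\|p'-Q_s^n\|\sum_{\mathbf z}f^2\,(p'+Q_s^n)\Big)^{1/2}\le\sqrt{c_2\epsilon_n(2+\rho_n^2)} .$$
Hence $\bar P\in F_s(\gamma_n,t_n/\sqrt n)$, where
$$t_n=|\mathbb Z|\sqrt{c_2\epsilon_n(2+\rho_n^2)}\to0 .$$

The number $t_n$ does not depend on the chosen states. So, among the sets $F_s(\gamma_n,t_n/\sqrt n)$ with a given label, any $|\mathbb X|$ or fewer intersect. By Fact 1, all of them do. Choosing one common point for each label proves $\tau(\gamma_n,t_n/\sqrt n)\le L_n$.

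**Converse of (ii).** Put $\theta=(1-\Delta/2)/2$, and choose $b$ with $2^{|\mathbb Z|+1}e^{-b^2/8}\le\theta/2$. By (5), for large $n$ and all $s$,
$$\mu_{\lambda(s)}\big(F_s(\gamma_n,b/\sqrt n)\big)\ge\theta .$$
All the sets of Definition 3 are given by one formula in the real field with exponentiation. Its parameters are the entries of $W_s,V_s,Q_s$ and the numbers $R,R_0,\gamma,\delta$. The formula itself depends only on the alphabet sizes. By Fact 2, for each label there are at most $c$ points that meet all the sets $F_s(\gamma_n,b/\sqrt n)$ with that label. Their union has at most $cL_n$ points. ∎

## Appendix B. Proof of Theorem 2

**Achievability.** Apply Lemma 2 with $\gamma_n=\delta_n=0$. If $P$ is drawn from $\mu$, the codebook $\mathcal C_P$ takes polynomially many values. Approximate its law within distance $1/n$, without enlarging its support, by a law whose probabilities are multiples of $1/N_n$. Here $N_n$ can be taken polynomial in $n$.

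Append to the key a uniform element of $[N_n]$ that selects the codebook. This leaves the key rate unchanged. Every codebook used equals $\mathcal C_P$ for some $P\in G$, so $e_s\le\eta_n$ for all $s$. By convexity of the distance,
$$d_s\le\eta_n+2\big(1-\mu(F_s)\big)+2/n\le\Delta_s+\eta_n+2/n .$$

**Converse.** Let $\mu^{(n)}$ be the law of the type of the transmitted codeword. The simplex is compact, so a subsequence converges weakly to a probability measure $\mu$. Along this subsequence, $\mu(C)\ge\limsup\mu^{(n)}(C)$ for every closed set $C$.

Fix $s$ and $\gamma>0$. Inequalities (4) and (5), with $t=\gamma\sqrt n$, give
$$\mu\{P:I(P,W_s)\ge R-\gamma\}=1,\qquad \mu\big(F_s(\gamma,\gamma)\big)\ge1-\Delta_s/2 .$$
Letting $\gamma\downarrow0$ in the second relation yields $\mu(F_s)\ge1-\Delta_s/2$. The sets in the first relation are closed, so each of them contains the support of $\mu$. Their intersection over all $s$ and $\gamma$ is $G$. Thus $\mu(G)=1$, even if $\mathbb S$ is uncountable. ∎

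## Appendix C. Proof of Theorem 4

**Achievability.** Let $m$ be an integer with $1\le m\le m^*$. Let $\omega$ be a nondecreasing modulus of continuity in $s$ for both $I(P,W_s)$ and $J_s(P)$, valid for all $P$. By Taylor's theorem, there is a constant $C$, independent of $P,s,s_0$, such that
$$P\in F_{s_0}^{(m)}\quad\Longrightarrow\quad P\in F_s\big(\omega(|s-s_0|),\,C|s-s_0|^m\big). \tag{1}$$
Divide $[0,1]$ into $L$ equal intervals, and pick one such $P$ at each midpoint. This gives
$$\tau\big(\omega(1/L),\,CL^{-m}\big)\le L. \tag{2}$$
If $L_nn^{-1/(2m)}\to\infty$, then (2) and Theorem 1(i) give precision $0$. This also proves the claim for $m^*=\infty$, where $m$ may be arbitrarily large.

Now suppose only that $L_n\ge c_0n^{1/(2m)}$ for large $n$, with $c_0>0$. Fix an integer $N\geq1$ with $C(Nc_0)^{-m}\sqrt{2/q}\le1$. Use $NL_n$ equal intervals, with one PMF for each, and give a common label to each group of $N$ consecutive intervals. Apply Lemma 2 with $\gamma_n=\omega(1/L_n)$ and $\delta_n=C(NL_n)^{-m}$. An extra key symbol selects uniformly among the $N$ codebooks of the label.

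By (1), all $N$ PMFs satisfy $I(P,W_s)\ge R-\gamma_n$ at every state $s$ with that label. Hence $e_s\le\eta_n$. At least one of them lies in $F_s(\gamma_n,\delta_n)$, and $\delta_n\sqrt{2n/q}\le1$. Hence
$$d_s\le\frac{1+\eta_n}{N}+\frac{2(N-1)}N .$$
So precision $2-1/N$ is achievable.

**Converse.** If $m^*=0$, some $F_s$ is empty. By compactness, $F_s(\gamma,\gamma)$ is empty for some $\gamma>0$. Theorem 1(ii) then excludes every precision below $2$.

Let $1\le m=m^*<\infty$, and choose $s_0$ with $F_{s_0}^{(m+1)}=\emptyset$. We claim that there is $\gamma_0\in(0,1)$ with the following property, where $U=[0,1]\cap[s_0-\gamma_0,s_0+\gamma_0]$. For every $P\in\bigcup_{s\in U}F_s(\gamma_0,\gamma_0)$, there are $j\in[m]$ and $z\in\mathbb Z$ such that
$$|(PA^{(j)}(s))(z)|\ge\gamma_0\qquad\text{for all }s\in U .$$

Otherwise, take counterexamples $P$ along a sequence $\gamma_0\to0$, and let $P_0$ be a limit point. By joint continuity in $(s,P)$, we have $P_0\in F_{s_0}$ and $P_0A^{(j)}(s_0)=0$ for all $j\in[m]$. Then $P_0\in F_{s_0}^{(m+1)}$, a contradiction.

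Let $0<\delta\le\gamma_0$. For a PMF $P$ as in the claim, apply Fact 4 to the function $s\mapsto(PA(s))(z)$. It shows that the set $\{s\in U:P\in F_s(\gamma_0,\delta)\}$ has measure at most
$$2j(\delta/\gamma_0)^{1/j}\le2m(\delta/\gamma_0)^{1/m}.$$
For every other $P$ this set is empty. Since $U$ has length at least $\gamma_0$,
$$\tau(\gamma_0,\delta)\ge c_3\,\delta^{-1/m},\qquad c_3=\frac{\gamma_0^{1+1/m}}{2m}. \tag{3}$$

The function $\tau$ is nonincreasing in both arguments. If precision $0$ is achievable, we may take $t_n>0$ in Theorem 1(i). Then (3) gives
$$L_n\,n^{-1/(2m)}\ge c_3\,t_n^{-1/m}\to\infty .$$
If some precision below $2$ is achievable, Theorem 1(ii) and (3) give $cL_n\ge c_3b^{-1/m}n^{1/(2m)}$ for large $n$.

**Bound on the order.** Put $r=|\mathbb X|$ and suppose $m^*\ge r$. We show that $m^*=\infty$. Define nested subspaces
$$N_j(s)=\{v\in\mathbb R^r: vA^{(i)}(s)=0\text{ for }0\le i<j\},\qquad 0\le j\le r .$$
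They are all nonzero, because they contain $F_s^{(r)}$.

Matrix rank is lower semicontinuous and bounded. Hence every open subinterval of $[0,1]$ contains an open interval $O$ on which the dimensions of these subspaces are constant. There are $r+1$ dimensions, all in $[r]$, so $N_j=N_{j+1}$ on $O$ for some $j<r$.

Locally on $O$, choose a smooth matrix $B(s)$ whose rows form a basis of $N_j(s)$. For $i<j$, differentiating $BA^{(i)}=0$ gives
$$B'A^{(i)}=-BA^{(i+1)}=0 ,$$
where the last equality uses $N_j=N_{j+1}$. So the rows of $B'$ lie in $N_j$, and $B'=\Gamma B$ for a smooth square matrix $\Gamma$. Solutions of this linear equation have constant row space. Thus $N_{j+1}(s)$ is constant on $O$.

If $s\in O$ and $P\in F_s^{(r)}$, it follows that $P\in N_{j+1}(s')\subseteq N_1(s')$ for all $s'\in O$. So $PA$ vanishes on $O$, and $P\in F_s^{(m)}$ for every $m$. For each $m$, the set $\{s:F_s^{(m)}\ne\emptyset\}$ is therefore dense. It is also closed, being the projection of a compact set. Hence $m^*=\infty$. ∎

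## Appendix D. Additional Mathematical Background

**Fact 1 (Helly; see [17]).** A family of compact convex subsets of an affine space of dimension $r-1$ has a common point if every subfamily of at most $r$ members does.

**Fact 2 (Nets).** The sets defined by one first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, as its real parameters vary, form a family of finite VC dimension [18], [19]. For a family of VC dimension at most $D$, a finitely supported probability measure and $\theta\in(0,1)$, some set of at most $c(D,\theta)$ points meets every member of measure at least $\theta$ [20].

**Fact 3 (Guruswami and Lee [21]).** Fix $r\ge2$ and $\epsilon>0$. Given a $2r$-uniform hypergraph, it is NP-hard to distinguish the following cases:

- The vertices have an $r$-coloring in which every edge contains every color.
- Every independent set contains less than an $\epsilon$ fraction of the vertices.

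**Fact 4 (Sublevel sets; see [22]).** Let $f$ be smooth on a compact interval $U$, with $|f^{(j)}|\ge\gamma>0$ on $U$ for some $j\ge1$. Then $\{s\in U:|f(s)|\le\delta\}$ has measure at most $2j(\delta/\gamma)^{1/j}$.

*Proof:* If this set has measure $jh>0$, it contains points $s_0<\dots<s_j$ with consecutive gaps at least $h$. The mean value theorem for divided differences gives
$$\frac\gamma{j!}\le\Big|\sum_{i=0}^j\frac{f(s_i)}{\prod_{l\ne i}(s_i-s_l)}\Big|\le\sum_{i=0}^j\frac{\delta}{i!\,(j-i)!\,h^j}=\frac{2^j\delta}{j!\,h^j}.$$
Hence $h\le2(\delta/\gamma)^{1/j}$. ∎

## Appendix E. Two Useful Lemmas

In both proofs, $\beta=n^{-1/4}$.

**Lemma 1.** *Consider a sequence of codes with rates $(R,R_0)$ and $\sup_se_s\to0$. At blocklength $n$, let $\mu_\ell$ be the law of the type of the transmitted codeword under label $\ell$. There are $\gamma_n,\eta_n\to0$ such that, for all $s$ and all $t>0$,*
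$$\mu_{\lambda(s)}\{P:I(P,W_s)<R-\gamma_n\}\le\eta_n, \tag{4}$$
$$\mu_{\lambda(s)}\big(F_s(\gamma_n,t/\sqrt n)\big)\ge1-\frac{d_s}2-\eta_n-2^{|\mathbb Z|+1}e^{-t^2/8}. \tag{5}$$

*Proof:* Set
$$\gamma_n=\big|\tfrac1n\log M-R\big|+\big|\tfrac1n\log K-R_0\big|+3\beta .$$
Fix $s$ and drop it from $W_s,V_s,Q_s,J_s,\tilde p^s$. All $o(1)$ terms below are uniform in $s$ and $t$. We use the bound $p\log^2p\le1$ for $p\in[0,1]$.

*Decoding.* Given a codeword $\mathbf x$ of type $P$, the variable $\log\frac{W^n(Y^n|\mathbf x)}{(PW)^n(Y^n)}$ has mean $nI(P,W)$ and variance at most $2n|\mathbb Y|$. By Chebyshev's inequality, its decoding set $\mathcal B$ satisfies
$$W^n(\mathcal B|\mathbf x)\le\frac{2|\mathbb Y|}{\sqrt n}+e^{n(I(P,W)+\beta)}(PW)^n(\mathcal B).$$
For each key the decoding sets are disjoint, and there are at most $(n+1)^{|\mathbb X|}$ types. So the probability that decoding is correct and $I(P,W)<R-\gamma_n$ is at most
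$$\frac{2|\mathbb Y|}{\sqrt n}+\frac{(n+1)^{|\mathbb X|}e^{n(R-\gamma_n+\beta)}}{M}\le\frac{2|\mathbb Y|}{\sqrt n}+(n+1)^{|\mathbb X|}e^{-2n\beta}=o(1).$$
Adding $e_s$ proves (4).

*Entropy of the interference.* Consider a codeword $\mathbf x$ of label $\lambda(s)$ whose type satisfies $J(P)>R+R_0+\gamma_n$. Put
$$\mathcal T_{\mathbf x}=\{\mathbf z:V^n(\mathbf z|\mathbf x)\ge e^{-n(H(V|P)+\beta)}\}.$$
Chebyshev's inequality gives $V^n(\mathcal T_{\mathbf x}|\mathbf x)\ge1-|\mathbb Z|/\sqrt n$. The union $\mathcal T$ of these sets satisfies
$$|\mathcal T|\le MK\,e^{n(H(Q)-R-R_0-\gamma_n+\beta)}\le e^{n(H(Q)-2\beta)} .$$
By Chebyshev's inequality again, the sequences with $Q^n(\mathbf z)>e^{-n(H(Q)-\beta)}$ have total probability at most $|\mathbb Z|/\sqrt n$. Hence $Q^n(\mathcal T)\le|\mathbb Z|/\sqrt n+e^{-n\beta}=o(1)$.

*Type of the interference.* Suppose the letters of $Z^n$ are independent, with average law $\bar Q$. Hoeffding's inequality and a union bound over subsets of $\mathbb Z$ give
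$$\Pr\big(\|P_{Z^n}-\bar Q\|>t/(2\sqrt n)\big)\le h(t)\triangleq2^{|\mathbb Z|}e^{-t^2/8}.$$
Let $\mathcal A=\{\mathbf z:\|P_{\mathbf z}-Q\|\le t/(2\sqrt n)\}\setminus\mathcal T$. Then $Q^n(\mathcal A)\ge1-h(t)-o(1)$.

A codeword with $\|PV-Q\|>t/\sqrt n$ gives $\mathcal A$ probability at most $h(t)$. A codeword with $J(P)>R+R_0+\gamma_n$ gives it probability $o(1)$. Together with (4), this yields
$$\tilde p(\mathcal A)\le\mu_{\lambda(s)}\big(F_s(\gamma_n,t/\sqrt n)\big)+h(t)+o(1).$$
Since $Q^n(\mathcal A)-\tilde p(\mathcal A)\le d_s/2$, inequality (5) follows. ∎

**Lemma 2.** *Let $\gamma_n,\delta_n\ge0$ tend to zero. There are $M_n,K_n$ with rates $(R,R_0)$ and $\eta_n\to0$ such that the following holds for large $n$. There are a single decoder and codebooks $\mathcal C_P:[K_n]\times[M_n]\to\mathbb X^n$, indexed by $P\in\mathbf P(\mathbb X)$, such that for all $s$ and $P$:*

*(a) If $I(P,W_s)\ge R-\gamma_n$, then $\mathcal C_P$ has error probability at most $\eta_n$ in state $s$.*

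*(b) If $P\in F_s(\gamma_n,\delta_n)$, then the interference law of $\mathcal C_P$ in state $s$ is within distance $\eta_n+\delta_n\sqrt{2n/q}$ of $Q_s^n$.*

*The map $P\mapsto\mathcal C_P$ is measurable and takes polynomially many values.*

*Proof:*

*Setup.* A *grid PMF* has entries that are positive multiples of $n^{-3}$. A *grid channel* has grid PMFs as rows. There are polynomially many of each. For large $n$, every PMF is within distance $n^{-2}$ of a grid PMF. A prime denotes rounding to the nearest grid point, row by row, with ties broken in a fixed order.

Entropy and mutual information are uniformly continuous, and $I(P,V_s)=J_s(P)+H(PV_s)-H(Q_s)$. Hence there are nonnegative numbers $\gamma_n'\to0$ such that the hypotheses of (a) and (b) imply, respectively,
$$I(P',W_s')\ge R-\gamma_n',\qquad I(P',V_s')\le R+R_0+\gamma_n'. \tag{6}$$
Choose
$$M=\max\{1,\lfloor e^{n(R-\gamma_n'-2\beta)}\rfloor\},\qquad K=\lceil e^{n(R+R_0+\gamma_n'+2\beta)}/M\rceil .$$
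These sizes have rates $(R,R_0)$.

For a grid PMF and a grid channel, the single-letter information density lies in $[-3\log n,3\log n]$. By Hoeffding's inequality, a sum of $n$ independent copies deviates from its mean by more than $n\beta$, in a given direction, with probability at most
$$\zeta_n=\exp\big(-\sqrt n/(18\log^2n)\big).$$

*Codebooks.* For each grid PMF $P$, key $k$ and message $u$, draw $\mathbf x_P(k,u)$ from $P^n$, all independently. For general $P$, put $\mathcal C_P=\mathcal C_{P'}$.

*Decoder.* Given $(k,\mathbf y)$, say that $u$ *passes* if some grid pair $(P,W)$ satisfies
$$W^n(\mathbf y|\mathbf x_P(k,u))\ge Me^{n\beta}(PW)^n(\mathbf y).$$
Output the unique message that passes. If there is no unique one, output message $1$.

*Error analysis.* There is no error if $M=1$, so let $M>1$. Suppose $\mathcal C_P$ is used over $W$, where $(P,W)$ is a grid pair with $I(P,W)\ge R-\gamma_n'$. Then $\log M+n\beta\le n(I(P,W)-\beta)$. So the true message fails to pass with probability at most $\zeta_n$.

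The codewords of all other messages, in all codebooks, are independent of $Y^n$. For each of them, the likelihood ratio in each test has mean $1$. By Markov's inequality and the union bound, some wrong message passes with probability at most $n^{O(1)}e^{-n\beta}$.

*Interference analysis.* Let $(P,V)$ be a grid pair with $I(P,V)\le R+R_0+\gamma_n'$, and put $\theta=MKe^{-n\beta}$. Then $\log\theta\ge n(I(P,V)+\beta)$. Following [16], split $V^n(\mathbf z|\mathbf x)$ according to whether it exceeds $\theta(PV)^n(\mathbf z)$.

The part above the threshold has expected mass at most $\zeta_n$. It therefore contributes at most $2\zeta_n$ to the expected distance between the output law of $\mathcal C_P$ and its mean $(PV)^n$. The codebook average of the other part has variance at most $\theta\,[(PV)^n(\mathbf z)]^2/(MK)$ at each $\mathbf z$. Summing standard deviations, the expected distance is at most $2\zeta_n+e^{-n\beta/2}$.

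*Fixing the codebooks.* Add these error probabilities and distances over all the grid pairs considered. The expectation of the sum tends to zero, because each bound decays faster than every power of $n$. Fix codebooks for which the sum is at most its expectation.

Rounding a channel changes its $n$-letter output law by at most $1/n$, for every input word. Also $\|(PV)^n-(P'V')^n\|\le2/n$. By (6), this proves (a). It also shows that, under the hypothesis of (b), the interference law is uniformly within $o(1)$ of $(PV_s)^n$. Finally, Pinsker's inequality and $D\le\chi^2$ give
$$\|(PV_s)^n-Q_s^n\|\le\sqrt{2nD(PV_s\|Q_s)}\le\sqrt{2n/q}\;\|PV_s-Q_s\| ,$$
which proves (b). ∎
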